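# Diffeologies for Extensional Models, and Automatic Differentiation by Smooth Extension

Claude

*Autonomous unpublished manuscript*

**Abstract.** We show that every extensional model of the simply typed λ-calculus with at most continuum many elements at each type is the full hierarchy of smooth functionals over a single diffeological space. The cardinality bound is sharp. We apply this to the semantics of automatic differentiation (AD) of Huot, Staton and Vákár, in which derivatives of higher-order functions are not unique. With the standard diffeology, no functorial choice of derivatives extends their macro. We give another diffeology on Taylor polynomials for which each simple type denotes exactly the set of jets of its usual denotation. Every smooth functional of simple type then has a unique smooth extension to jets, and AD computes this extension. The result extends to variants at all orders, and to lists at types of order at most two. We also obtain a diffeology on the reals for which every smooth functional of simple type is a program. These diffeologies are built with the axiom of choice and have discontinuous plots.

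## 1. Introduction

Forward-mode automatic differentiation runs a program on truncated Taylor series in place of real numbers. Huot, Staton and Vákár [HSV22] prove this method correct for a language with higher-order functions. Their proof carries two invariants through the type structure. The first is a *diffeology*, a chosen family of parametrized subsets called plots, which ensures that programs are smooth. The second is a logical relation between plots and their derivatives, which ensures that AD is correct.

They point out that diffeologies resemble logical relations. In this paper we ask how far the resemblance goes.

> Which invariants of higher-order functions can be expressed by a diffeology on the base type alone? In particular, is correctness of AD one of them?

**What a diffeology can express.** A diffeological space $X$ generates a hierarchy consisting of all smooth maps $X\to X$, all smooth maps on these, and so on. One might expect such hierarchies to be special. Plots have finite-dimensional domains, they are closed under smooth reparametrization and gluing, and after the base type there is nothing left to choose.

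We show that, up to the size of the continuum, there is no restriction. Every extensional model arises in this way. Examples include the fully abstract model of PCF, the Kleene–Kreisel continuous functionals and the hereditarily effective operations.

**From smoothness to unique derivatives.** In [HSV22, §7], the evaluation functional is shown to have two different valid derivatives. They disagree on the map $\mathrm{swap}(a,a')=(a',a)$ of dual numbers, which is smooth but is not a tangent vector to any real function. We show that this map is a real obstruction: there is no functorial way to choose derivatives that agrees with AD on programs.

The obstruction disappears if we treat Taylor polynomials as an abstract type with a diffeology of its own. For a suitable diffeology, the smooth elements of each simple type are exactly the jets. The derivative of a functional is then its only smooth extension from numbers to Taylor polynomials, much as an entire function is determined by its real values.

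**Related work and context.** The semantics of [HSV22] builds on [HSV20]. Later work treats reverse mode and richer languages, with correctness proved by logical relations and stated for programs between first-order types [VS21, LV22]. Derivatives of higher-order functions are studied in [MPRRS19, SMC21].

Jets of function spaces are well understood in convenient analysis and synthetic differential geometry [KM97, Koc86]. The associated monads have been used to describe AD [Man12, Wal25]. Our jet model in Section 4 is the Kleisli category of such a monad, and we claim no novelty for it. What is new is that this model is the *full* hierarchy over one ordinary diffeological space.

Kripke logical relations and concrete sheaves can capture definability and full abstraction [JT93, OR95, KKS22, MMS22]. There, as with the Yoneda embedding, the indexing category or the family of relations is designed for the language at hand. Here the indexing category is fixed in advance: it consists of open subsets of Euclidean spaces.

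There is also a long tradition of representing groups, clones and categories by all the maps between suitable spaces or algebras [dG59, ST97]. The closest result we know gives full embeddings into categories of unary algebras that preserve limits [TS08]. For type hierarchies we need to preserve function spaces. We know of no earlier universality theorem of this kind for diffeological spaces. Our Lemma 3.3 is a transfinite construction in the style of Bernstein sets.

**Summary of contributions.**

- We show that the AD macro does not extend to a functor on the standard smooth hierarchy (Proposition 2.1).
- We embed every extensional category of size at most the continuum fully in diffeological spaces, preserving finite products and exponentials (Theorem 3.2). The bound is sharp (Proposition 3.8).
- We give a diffeology on $\mathbb R$ for which all smooth functionals of simple type are definable (Corollary 3.7).
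- We characterize AD as unique smooth extension at all simple types (Theorem 5.1). We extend this to a class of types containing all list-free types and all types of order at most two (Theorem 6.2).

## 2. Rudiments: diffeologies, programs and Taylor polynomials

### 2.1. Diffeological spaces

A *domain* is an open subset of some $\mathbb R^n$. A *diffeology* on a set $X$ is a family of functions from domains to $X$, called *plots*, subject to three conditions. Constant functions are plots, plots are closed under precomposition with smooth maps of domains, and a function that is locally a plot is a plot. A function is *smooth* if it sends plots to plots. This gives a category $\mathbf{Diff}$ [IZ13].

A function into a product is a plot when its components are. A function into a disjoint union is a plot when it is locally a plot of one summand. The function space $X\Rightarrow Y$ consists of the smooth maps, and $q:U\to(X\Rightarrow Y)$ is a plot when $(u,a)\mapsto q(u)(a)$ is smooth.

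We write $\mathfrak c$ for the cardinality of $\mathbb R$.

### 2.2. The language and the macro

Until Section 6 we use the simple language of [HSV22, §3]. Its types, the *simple types*, are built from $\mathbf{real}$ by finite products and function types. Its terms are those of the λ-calculus with tuples, over at most $\mathfrak c$ primitive operations. Each operation denotes a smooth function $\mathbb R^n\to\mathbb R$. We assume that the operations include addition, multiplication and all real constants. The standard semantics $[\![-]\!]$ in $\mathbf{Diff}$ interprets $\mathbf{real}$ as $\mathbb R$ with its usual smooth plots.

Fix $k,R\ge1$ and put
$$A=\mathbb R[x_1,\dots,x_k]/(x_1,\dots,x_k)^{R+1},\qquad N=\dim A=\binom{R+k}{k}.$$
For smooth $\gamma:\mathbb R^k\to\mathbb R$, let $j\gamma\in A$ be its Taylor polynomial at $0$. Each smooth $f:\mathbb R^n\to\mathbb R$ has a *Taylor representation* $f^A:A^n\to A$, determined by
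$$f^A(j\gamma_1,\dots,j\gamma_n)=j\big(f\circ(\gamma_1,\dots,\gamma_n)\big).$$
The representations of addition and multiplication are the ring operations of $A$.

The AD macro $\mathcal D$ replaces $\mathbf{real}$ by $\mathbf{real}^N$, read as $A$ in the basis $x^\alpha/\alpha!$. It replaces each operation by a term for its Taylor representation, and commutes with all other constructs. As in [HSV22], we assume that the required terms exist whenever we use $\mathcal D$.

### 2.3. No functorial choice of derivatives

Let $\mathcal S$ be the category whose objects are simple types and whose morphisms $\sigma\to\tau$ are all smooth maps $[\![\sigma]\!]\to[\![\tau]\!]$.

**Proposition 2.1.** *There is no functor $F:\mathcal S\to\mathcal S$ with $F\tau=\mathcal D\tau$ for all types and $F[\![t]\!]=[\![\mathcal Dt]\!]$ for all terms.*

*Proof.* Such a functor preserves projections, because they are definable, and hence it preserves pairing. The smooth functional $\partial(f)=f'(0)$ satisfies
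$$\partial(\lambda y.\,ay)=a,\qquad \partial(\lambda y.\,a\,f(ay))=a^2\,\partial(f).$$
These are equations between maps built from $\partial$ and definable maps by pairing and composition. So $F\partial$ satisfies them for all $a\in A$ and all smooth $f:A\to A$.

Take $a=x_1^R$. Then $a^2=0$, and $ay=y_0a$, where $y_0$ is the constant term of $y$. Choose a linear $f$ with $f(a)=1$. Then $a\,f(ay)=ay$ for all $y$, so the two equations give $a=0$, a contradiction. ∎

When $k=R=1$, the map $f$ can be taken to be $\mathrm{swap}$.

## 3. Extensional models as diffeological spaces

### 3.1. The embedding theorem

Let $\mathcal C$ be a category with finite products, and write $|X|=\mathcal C(1,X)$ for the set of points of $X$. We call $\mathcal C$ *extensional* if every object has a point and morphisms are determined by their action on points. We then regard morphisms as functions. All constant functions are morphisms, and $|X\times Y|=|X|\times|Y|$. We say that $\mathcal C$ has *size at most $\mathfrak c$* if it has at most $\mathfrak c$ objects, each with at most $\mathfrak c$ points.

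In applications the sets $|X|$ already have plots that we wish to keep.

**Definition 3.1.** A system of *base plots* for $\mathcal C$ is a diffeology on each $|X|$ such that:

- all morphisms are smooth;
- finite products carry the product diffeology;
- for every base plot $r:U\to|X|$ and every $a\in|X|$, the fibre $r^{-1}(a)$ is closed in $U$.

The locally constant functions always form such a system.

**Theorem 3.2 (Embedding).** *Let $\mathcal C$ be an extensional category of size at most $\mathfrak c$, with a system of base plots. Each $|X|$ has a diffeology, giving a space $\Phi X$, with the following properties.*

1. *Every base plot is a plot of $\Phi X$, and there is a surjective plot $\mathbb R\to\Phi X$.*
2. *The smooth maps $\Phi X\to\Phi Y$ are exactly the morphisms $X\to Y$.*
3. *The functor $\Phi:\mathcal C\to\mathbf{Diff}$ preserves finite products and all exponentials that exist in $\mathcal C$.*

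The idea is to add to each object a curve that behaves like a free variable. The axioms force us to add all reparametrizations of this curve as well. We arrange that they reveal nothing new, by making any finite family of regular reparametrizations take a prescribed common value on a dense set.

### 3.2. A colouring of the line

For now we need only finite families and intervals $D$ in the next lemma. The general form is used in Section 6.

**Lemma 3.3.** *Let $K$ be a nonempty set of cardinality at most $\mathfrak c$. There is a function $p:\mathbb R\to K$ with the following property. Suppose given $\kappa\in K$, an uncountable $G_\delta$ set $D\subseteq\mathbb R$, and countably many injective smooth functions $\varphi_i:I_i\to\mathbb R$ on open intervals. Then some $v\in D$ satisfies $p(\varphi_i(v))=\kappa$ for every $i$ with $v\in I_i$.*

*Proof.* There are $\mathfrak c$ triples $(\kappa,D,(\varphi_i)_i)$. Enumerate them in order type $\mathfrak c$. We treat them in turn, assigning countably many values of $p$ at each stage.

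At any stage, fewer than $\mathfrak c$ values have been assigned. By injectivity, there are fewer than $\mathfrak c$ points $v$ for which some $p(\varphi_i(v))$ has been assigned. An uncountable $G_\delta$ set has cardinality $\mathfrak c$, so we can choose some other $v\in D$. Set $p(\varphi_i(v))=\kappa$ whenever $v\in I_i$. After all stages, assign the remaining values arbitrarily. ∎

We apply this to $K=\{(X,a)\mid X\in\mathcal C,\ a\in|X|\}$. For objects $X,Y$, let $c^X_Y:X\to Y$ be the identity if $X=Y$, and a chosen constant morphism otherwise. Define $p_Y:\mathbb R\to|Y|$ by
$$p_Y(v)=c^X_Y(a)\quad\text{when }p(v)=(X,a). \tag{1}$$
Each $p_Y$ is surjective, since $p$ is.

### 3.3. The diffeologies

Call a function $q:W\to|Y|$ on a domain *basic* if
$$q(w)=g\big(r(w),\,p_{X_1}(\varphi_1(w)),\dots,p_{X_m}(\varphi_m(w))\big)$$
for a base plot $r:W\to|Z|$, smooth functions $\varphi_i:W\to\mathbb R$, and a morphism $g:Z\times X_1\times\dots\times X_m\to Y$. Basic functions are closed under smooth reparametrization, pairing, and postcomposition with morphisms.

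Declare $q:U\to|Y|$ to be a plot of $\Phi Y$ when the following holds:

> for every smooth $\psi:V\to U$ from a nonempty domain, $q\circ\psi$ is basic on some nonempty open subset of $V$.

Basic functions are plots. In particular, so are constants, base plots and $p_Y$. Closure under reparametrization is immediate. If $q$ is a plot on each member of an open cover $(U_i)$, we restrict $\psi$ to a nonempty set $\psi^{-1}(U_i)$ to see that $q$ is a plot. Thus $\Phi Y$ is a diffeological space.

The next lemma lets us replace the curve $p_X$ by a variable.

**Lemma 3.4 (Abstraction).** *Let $U$ be a nonempty domain and $h:U\times|X|\to|Y|$ a function. Suppose that $(u,v)\mapsto h(u,p_X(v))$ is a plot of $\Phi Y$. Then there are a nonempty open $U'\subseteq U$, a basic function $e:U'\to|Z'|$ and a morphism $g':Z'\times X\to Y$ such that*
$$h(u,a)=g'(e(u),a)\qquad\text{for all }u\in U',\ a\in|X|.$$

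*Proof.* On some nonempty open subset of $U\times\mathbb R$ we have
$$h(u,p_X(v))=g\big(r(u,v),\,p_{X_1}(\varphi_1(u,v)),\dots,p_{X_m}(\varphi_m(u,v))\big). \tag{2}$$
Consider each $i$ in turn. Either $\partial\varphi_i/\partial v$ vanishes on the current open set, or we pass to the nonempty open subset where it is nonzero. Finally, shrink to a product $U'\times I$, with $I$ an interval. After reordering, $\varphi_i(u,-)$ is injective on $I$ for $i\le l$, while $\varphi_i(u,v)=\varphi_i(u)$ is independent of $v$ for $i>l$.

Fix $u\in U'$ and $a\in|X|$. Apply Lemma 3.3 to the colour $(X,a)$, the functions $\mathrm{id},\varphi_1(u,-),\dots,\varphi_l(u,-)$, and each open subinterval of $I$. By (1) and (2), the equation
$$h(u,a)=g\big(r(u,v),\,c^X_{X_1}(a),\dots,c^X_{X_l}(a),\,p_{X_{l+1}}(\varphi_{l+1}(u)),\dots,p_{X_m}(\varphi_m(u))\big) \tag{3}$$
holds for a dense set of $v\in I$. As a function of $v$, the right-hand side is a base plot. Its fibres are closed, so (3) holds for every $v\in I$.

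We may therefore use one value $v_0\in I$ for all $u$ and $a$. Put
$$e(u)=\big(r(u,v_0),\,p_{X_{l+1}}(\varphi_{l+1}(u)),\dots,p_{X_m}(\varphi_m(u))\big).$$
Equation (3) expresses $h(u,a)$ as a fixed morphism applied to $(e(u),a)$. ∎

*Proof of Theorem 3.2.* We have already checked part 1. Morphisms preserve basic functions, so they are smooth.

Conversely, let $f:\Phi X\to\Phi Y$ be smooth. Lemma 3.4 applies to $h(u,a)=f(a)$, with $U=\mathbb R$. It gives $f=g'(e(u_0),-)$ for any $u_0\in U'$, and this is a morphism. Part 2 follows.

For products, let $q_1,q_2$ be plots with the same domain, and let $\psi$ be given. Choose a nonempty open set on which $q_1\circ\psi$ is basic. Inside it, choose one on which $q_2\circ\psi$ is basic. The pair is basic there. So $\Phi(X\times Y)$ has the product diffeology. Also, $\Phi1$ is a point.

Suppose that the exponential $Y^X$ exists. Evaluation is a morphism, so part 2 gives a smooth bijection
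$$\Phi(Y^X)\longrightarrow(\Phi X\Rightarrow\Phi Y).$$
Let $q$ be a plot of its codomain, and let $\psi$ be given. Apply Lemma 3.4 to $h(u,a)=q(\psi(u))(a)$. On a nonempty open set we obtain $q\circ\psi=\Lambda(g')\circ e$, where $\Lambda(g'):Z'\to Y^X$ is the curried morphism. This function is basic, so $q$ is a plot of $\Phi(Y^X)$. ∎

### 3.4. Type hierarchies

An *extensional model*, or Henkin model, assigns a nonempty set $M_\tau$ to each simple type. Product types denote products, $M_{\sigma\to\tau}$ is a set of functions $M_\sigma\to M_\tau$, and the family is closed under λ-definition. The base set is arbitrary. The smooth hierarchy over any nonempty diffeological space is such a model.

**Corollary 3.5 (Universality).** *Let $M$ be an extensional model with $|M_\tau|\le\mathfrak c$ for all $\tau$. There is a diffeology on its base set whose full smooth hierarchy has exactly the underlying sets $M_\tau$.*

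*Proof.* The types and the functions of $M$ form an extensional cartesian closed category of size at most $\mathfrak c$. Apply Theorem 3.2 with the locally constant base plots. ∎

**Example 3.6 (Holomorphic maps).** Apply Theorem 3.2 to the spaces $\mathbb C^n$ and holomorphic maps, with the usual real-smooth plots as base plots. We obtain a diffeology on $\mathbb C$, containing the usual one, whose smooth maps $\mathbb C^n\to\mathbb C$ are exactly the entire functions.

For the next two results we recall the *extensional term model* over a nonempty set with given first-order operations, including all constants [Mit96, Ch. 8]. Relate closed terms of base type when they have the same value, and extend this to a logical relation $\approx$. By the fundamental lemma, $\approx$ is an equivalence relation on closed terms, and its classes form an extensional model. Two terms are equivalent exactly when they give the same value under every sequence of projections and applications to closed terms that ends at base type.

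**Corollary 3.7 (Full definability).** *There is a diffeology on $\mathbb R$, containing the standard plots and making the primitive operations smooth, for which every element of every simple type is the denotation of a closed term. If every $C^\infty$ function is a primitive, then the smooth maps $\mathbb R^n\to\mathbb R$ for this diffeology are exactly the $C^\infty$ functions.*

*Proof.* Take the extensional term model of the language. As base plots of $\tau$, take the functions that are locally of the form $u\mapsto[t\,\underline{\varphi(u)}]$. Here $t:\mathbf{real}^n\to\tau$ is closed, $\varphi$ is smooth, and the underline denotes a tuple of constants.

These plots are closed under pairing and definable maps, and at $\mathbf{real}$ they include all standard plots. For closed $s$, the set $\{y\mid t\,\underline y\approx s\}$ is an intersection of level sets of definable functions $\mathbb R^n\to\mathbb R$. Those functions are $C^\infty$, so the set is closed. Theorem 3.2 now gives both claims. ∎

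The introduction of [HSV22] asks for a notion of space that has the usual smooth functions on $\mathbb R$, function spaces and countable disjoint unions. When all $C^\infty$ functions are primitives, these requirements are therefore compatible with full definability at simple types.

**Proposition 3.8.** *Corollary 3.5 fails if $\mathfrak c$ is replaced by its successor $\mathfrak c^+$.*

*Proof.* Let $X=\mathfrak c^+\times\{0,1\}$ and $f(\xi,i)=(\xi,1-i)$. For $\alpha<\mathfrak c^+$, let $f_\alpha$ agree with $f$ where $\xi<\alpha$, and with the identity elsewhere.

The extensional term model over $X$ with these $f_\alpha$ has at most $\mathfrak c^+$ elements at each type. By normalization, its functions $X\to X$ are the constants and the finite composites of the $f_\alpha$. None of them is $f$.

However, the image of any plot in $X$ has cardinality at most $\mathfrak c$, so $f$ agrees with some $f_\alpha$ on it. Any diffeology that makes all the $f_\alpha$ smooth therefore makes $f$ smooth. ∎

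## 4. Jets at higher types

To apply the embedding theorem to AD, we arrange jets into an extensional category and bound its size.

### 4.1. The jet model

We use the definition of jets from [HSV22, §6.3], now for an arbitrary diffeological space $X$. Two plots $\gamma,\delta:\mathbb R^k\to X$ are equivalent if $j(g\circ\gamma)=j(g\circ\delta)$ for every smooth $g:X\to\mathbb R$. Let $JX$ be the set of classes, and put $Jf[\gamma]=[f\circ\gamma]$. Let $\eta:X\to JX$ send a point to its constant jet. Thus $J\mathbb R=A$.

Call a space a *power* if it is of the form $Y\Rightarrow\mathbb R$, up to isomorphism. Powers are vector spaces with smooth operations. They are closed under arbitrary products and under function spaces.

**Lemma 4.1.** *Two plots $\gamma,\delta:\mathbb R^k\to(Y\Rightarrow\mathbb R)$ are equivalent if and only if $j(\gamma(-)(y))=j(\delta(-)(y))$ for all $y\in Y$.*

*Proof.* Necessity holds because evaluation at $y$ is smooth. For sufficiency, put $d(x,y)=\gamma(x)(y)-\delta(x)(y)$. Taylor's formula gives
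$$d(x,y)=\sum_{|\alpha|=R+1}x^\alpha h_\alpha(x,y),\qquad h_\alpha(x,y)=\frac{R+1}{\alpha!}\int_0^1(1-t)^R(\partial_x^\alpha d)(tx,y)\,dt.$$
Testing on plots of $Y$ shows that each $h_\alpha$ is smooth. Hence $H(x,s)=\delta(x)+\sum_\alpha s_\alpha h_\alpha(x,-)$ is a plot. For any smooth real-valued $g$, the composite $G=g\circ H$ is an ordinary smooth function, and
$$g(\gamma(x))-g(\delta(x))=G\big(x,(x^\alpha)_\alpha\big)-G(x,0)=O(|x|^{R+1}).$$
So $g\circ\gamma$ and $g\circ\delta$ have the same Taylor polynomial. ∎

The lemma has three consequences for powers $V$, $W$ and $V_i$.

- **(J1)** Taking partial derivatives at $0$ gives a bijection $JV\cong V^N$. Its inverse sends $(v_\alpha)$ to the jet of $\sum_\alpha v_\alpha x^\alpha/\alpha!$.
- **(J2)** The projections give a bijection $J(\prod_iV_i)\cong\prod_iJV_i$, for any index set.
- **(J3)** The application $[\gamma]\cdot[\delta]=[x\mapsto\gamma(x)(\delta(x))]$ is a well-defined map $J(V\Rightarrow W)\times JV\to JW$. A jet $[\gamma]$ is determined by the values $[\gamma]\cdot\eta(v)$ for $v\in V$.

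For (J3), the application is $J$ of evaluation, using (J2). The last assertion is Lemma 4.1 for the power $V\Rightarrow W$.

Let $\mathcal V$ be the full subcategory of $\mathbf{Diff}$ generated from $\mathbb R$ by countable products and function spaces. Its objects are described by countable well-founded trees, so there are at most $\mathfrak c$ of them. All are powers, and they include the denotations of all simple types.

Let $\mathcal J$ have the same objects as $\mathcal V$. Its morphisms $V\to W$ are the functions $JV\to JW$ of the form $[\gamma]\cdot(-)$. These include the constants and all maps $Jf$. They are closed under composition, countable tupling and currying, since each operation can be performed on the maps $\gamma(x)$, smoothly in $x$. By (J2) and (J3), $\mathcal J$ is an extensional cartesian closed category with countable products. The points of $V$ in $\mathcal J$ are $JV$, and $J:\mathcal V\to\mathcal J$ preserves all this structure.

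As base plots of $JV$ we take the plots of $V^N$. By (J1), these are exactly the functions $u\mapsto[\Gamma(u,-)]$ for plots $\Gamma:U\times\mathbb R^k\to V$. This description shows that the morphisms of $\mathcal J$ preserve them. Countable products carry the product diffeology. Fibres are closed because smooth real-valued functions separate the points of a power.

### 4.2. Counting smooth functionals

The next argument is modelled on the approximation property for spaces of smooth functions [KM97, §6].

**Lemma 4.2.** *Every space in $\mathcal V$ has at most $\mathfrak c$ points. Hence $\mathcal J$ has size at most $\mathfrak c$.*

*Proof.* Give each diffeological space the topology in which a set is open when its preimage under every plot is open. Smooth maps are then continuous.

Call $V$ *approximable* if $\mathrm{id}_V$ lies in the closure, in $V\Rightarrow V$, of a countable set of maps that each factor smoothly through some $\mathbb R^n$. It is enough that these maps factor through approximable spaces, because $\pi\mapsto e\circ\pi\circ r$ is continuous for fixed smooth $e$ and $r$.

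We show that all spaces in $\mathcal V$ are approximable. Below, $\chi$ is an even, compactly supported smooth function that equals $1$ near $0$.

*Finite products.* If $V$ and $W$ are approximable, we approximate the first factor and then the second. This reduces $V\times W$ to spaces $\mathbb R^n\times W$, and these to spaces $\mathbb R^n\times\mathbb R^m$.

*Countable products.* The maps $(v_n)_n\mapsto(\chi(tn)v_n)_n$ depend smoothly on $t\in\mathbb R$. At $t=0$ we get the identity. At $t=1/m$ we get a map that factors through a finite product.

*Functions on a torus.* For $T=\mathbb R^n/L\mathbb Z^n$, consider the maps
$$f\longmapsto\Big(y\mapsto\sum_{\xi\in\mathbb Z^n}\chi(t\xi)\,\hat f(\xi)\,e^{2\pi i\xi\cdot y/L}\Big).$$
Along a plot of $T\Rightarrow\mathbb R$, the Fourier coefficients and their derivatives decay faster than any power of $|\xi|$, locally uniformly. The $t$-derivatives of $\chi(t\xi)$ grow at most polynomially in $\xi$. So these maps depend smoothly on $t$. They give the identity at $t=0$ and have finite rank at $t=1/m$.

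*Functions on $\mathbb R^n$.* The maps $f\mapsto\chi(t\,\cdot)f$ depend smoothly on $t$ and give the identity at $t=0$. At $t=1/m$ they factor through the functions on a large torus, by periodizing and then multiplying by a cutoff.

*Function spaces.* Suppose that $V$ and $W$ are approximable. Precomposition reduces $V\Rightarrow W$ to spaces $\mathbb R^n\Rightarrow W$. Postcomposition reduces these to spaces $(\mathbb R^n\Rightarrow\mathbb R)^m$, which we have already treated.

An approximable space has a countable dense subset, namely the union of the sets $e(\mathbb Q^n)$ over its approximating maps $e\circ r$. A smooth map into a power is determined by its values on a dense subset. Thus $|V\Rightarrow W|\le|W|^{\aleph_0}$ for $V,W\in\mathcal V$. The first claim follows by induction, and the second by (J1). ∎

## 5. Automatic differentiation as smooth extension

Suppose that $A$ has a diffeology for which the Taylor representations of the primitives are smooth. Let $[\![-]\!]_A$ be the resulting interpretation in $\mathbf{Diff}$, which sends $\mathbf{real}$ to $A$ and each primitive to its Taylor representation. This is the meaning of the AD-transformed program when Taylor polynomials form an abstract type. Function types still denote spaces of *all* smooth maps.

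For terms between first-order simple types, $[\![t]\!]_A$ and $[\![\mathcal Dt]\!]$ are the same function, as one sees by normalizing $t$.

A *smooth extension* of $f:[\![\sigma]\!]\to[\![\tau]\!]$ will mean a smooth map $f':[\![\sigma]\!]_A\to[\![\tau]\!]_A$ with $f'\circ\eta=\eta\circ f$, under the bijections below.

**Theorem 5.1 (AD as smooth extension, simple types).** *There is a diffeology on $A$, containing the standard plots and making all Taylor representations smooth, with the following properties at all simple types.*

1. *There are bijections $J[\![\tau]\!]\cong[\![\tau]\!]_A$, given by the identity at $\mathbf{real}$, componentwise at products, and by application of jets at function types. The maps $\eta:[\![\tau]\!]\to[\![\tau]\!]_A$ are smooth.*
2. *Every smooth $f:[\![\sigma]\!]\to[\![\tau]\!]$, definable or not, has exactly one smooth extension, namely $Jf$.*
3. *For every term $\Gamma\vdash t:\tau$, we have $[\![t]\!]_A=J[\![t]\!]$.*

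*Proof.* By Section 4, Theorem 3.2 applies to $\mathcal J$. Write $\Psi:\mathcal V\to\mathbf{Diff}$ for the composite of $J$ and $\Phi$, so that $\Psi V$ has underlying set $JV$. Give $A$ the diffeology of $\Psi\mathbb R$.

The functor $\Psi$ preserves finite products and exponentials, and sends each smooth $\mathbb R^n\to\mathbb R$ to its Taylor representation. Induction on types gives the bijections in part 1, and induction on terms gives part 3. The map $\eta$ sends plots to base plots, so it is smooth.

The map $Jf=\Psi f$ is a smooth extension of $f$. By Theorem 3.2(2), any smooth extension is of the form $[\gamma]\cdot(-)$. By (J3), it is determined by its values on constant jets. This proves part 2. ∎

**Example 5.2 (Dual numbers).** For $k=R=1$, the smooth maps $A\to A$ are now exactly
$$(a,a')\longmapsto\big(f_0(a),\ f_1(a)+a'f_0'(a)\big),\qquad f_0,f_1\in C^\infty(\mathbb R).$$
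These are the fixed points of the idempotent $\mathrm{sort}$ of [HSV22, §7.1]. The two derivatives of evaluation given there agree on them, and $\mathrm{swap}$ is excluded. The functional $\partial$ of Proposition 2.1 has a unique smooth extension, which sends the displayed map to $(f_0'(0),f_1'(0))$.

**Remark 5.3.** Plots that are not smooth in the ordinary sense cannot be avoided. If all plots of $A$ were ordinary smooth maps, then the constant-term map $\pi:A\to\mathbb R$ would be smooth. Both $\mathrm{id}_A$ and $\eta\circ\pi$ would then be smooth extensions of $\mathrm{id}_{\mathbb R}$.

## 6. Extending the language: variants and lists

We now add the variants and lists of [HSV22, §5]. Both semantics interpret them by disjoint unions. A function on lists is a countable family of functions on tuples, so we first refine the embedding to preserve countable products.

### 6.1. Countable products

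We use the Kuratowski–Ulam theorem [Kec95, Theorem 8.41]: if $C\subseteq U\times\mathbb R$ is comeagre, where $U$ is a domain, then comeagre many sections of $C$ in each direction are comeagre.

**Theorem 6.1.** *In Theorem 3.2, suppose also that:*

- *$\mathcal C$ is cartesian closed and has countable products;*
- *countable products carry the product of the base diffeologies;*
- *each $|X|$ is a vector space whose operations are smooth for the base diffeology.*

*Then $\Phi$ can be chosen to preserve countable products as well.*

*Proof.* We keep the curves $p_X$ and change the definition of plots. Call $e:V\to|X|$ *elementary* if each point of some dense open subset of $V$ has a neighbourhood on which $e$ is either a base plot or of the form $p_X\circ\varphi$ with $\varphi$ smooth. Call $q:V\to|Y|$ *σ-basic* if, on a comeagre subset of $V$,
$$q=g\circ(e_n)_n$$
for countably many elementary functions $e_n:V\to|X_n|$ and a morphism $g:\prod_nX_n\to Y$. These functions are closed under restriction to open sets, countable tupling, and postcomposition with morphisms.

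*Locality.* Suppose that each nonempty open subset of $V$ contains a nonempty open set on which $q$ is σ-basic. We claim that $q$ is σ-basic.

Choose a maximal disjoint family $(W_i)$ of such sets. It is countable and has dense union. Write $q=g_i\circ(e_{in})_n$ on a comeagre subset of $W_i$, and extend each $e_{in}$ by a constant outside $W_i$. The extensions are elementary. Let $Z$ be the product of all their codomains, and regard each $g_i$ as a point of $Y^Z$. Any function $d:V\to|Y^Z|$ that equals $g_i$ on each $W_i$ is elementary. Since $q=\mathrm{ev}\circ(d,(e_{in})_{i,n})$ on a comeagre set, the claim follows.

Now declare $q$ to be a plot if $q\circ\psi$ is σ-basic for every smooth $\psi$ from a nonempty domain. By locality this is a diffeology. It contains the base plots and the curves $p_X$. Morphisms are smooth, and countable products carry the product diffeology.

Fullness and preservation of exponentials follow as in Theorem 3.2 once we prove the following replacement for Lemma 3.4.

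*Abstraction.* If $(u,v)\mapsto h(u,p_X(v))$ is σ-basic on $U\times\mathbb R$, then there is a σ-basic $q:U\to|Y^X|$ with $h(u,-)=q(u)$ for comeagre many $u$.

To prove this, write $h(u,p_X(v))=g((e_n(u,v))_n)$ on a comeagre set $C$. By a *box* we mean a product of an open ball and an open interval. For each $n$, choose a maximal disjoint family of boxes on each of which $e_n$ has one of three forms:

- (a) a base plot;
- (b) $p_{X_n}\circ\varphi$, with $\varphi$ independent of $v$;
- (c) $p_{X_n}\circ\varphi$, with $\partial\varphi/\partial v$ nowhere zero.

Fix one such form on each box. The family is countable and its union $O_n$ is dense, so we may assume that $C\subseteq\bigcap_nO_n$.

Define $\hat e_n(u,v)\in|X_n^X|$ as follows. On boxes of kind (a) or (b), it is the constant morphism with value $e_n(u,v)$. On boxes of kind (c), it is $c^X_{X_n}$. Outside $O_n$ it is arbitrary.

By Kuratowski–Ulam, there are $v_0\in\mathbb R$ and a comeagre $C'\subseteq U$ such that, for each $u\in C'$, the section $C_u$ is comeagre and contains $v_0$. The open set $\{u\mid(u,v_0)\in O_n\}$ contains $C'$, so it is dense. By locality, each $\hat e_n(-,v_0)$ is σ-basic. Hence so is
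$$q(u)=\lambda a.\ g\big((\hat e_n(u,v_0)(a))_n\big).$$

Fix $u\in C'$ and $a\in|X|$. For each $m\ge1$, apply Lemma 3.3 to:

- the colour $(X,a)$;
- an uncountable $G_\delta$ subset of $C_u\cap(v_0+\frac1{m+1},\,v_0+\frac1m)$;
- the identity and all the functions $\varphi(u,-)$ from boxes of kind (c) that meet $\{u\}\times\mathbb R$.

This gives distinct points $v_m\to v_0$ with $p_X(v_m)=a$ and $e_n(u,v_m)=\hat e_n(u,v_m)(a)$ for all $n$. Therefore
$$h(u,a)=g\big((\hat e_n(u,v_m)(a))_n\big)\qquad(m\ge1). \tag{4}$$

For each $n$, the function $s_n(v)=\hat e_n(u,v)(a)$ is a base plot near $v_0$. Multiplying by a cutoff gives a base plot on $\mathbb R$ that agrees with $s_n$ at $v_0$ and at all but finitely many $v_m$. Correct the remaining values by adding finitely many bump functions times fixed vectors. We obtain a base plot $r_n$ with $r_n(v_m)=s_n(v_m)$ for all $m\ge0$.

Now $g\circ(r_n)_n$ is a base plot. By (4), it takes the value $h(u,a)$ at every $v_m$ with $m\ge1$. Its fibres are closed, so it takes this value at $v_0$ too. That is, $h(u,a)=q(u)(a)$. ∎

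### 6.2. Correctness

The set $\mathrm{Sh}(\tau)$ of *shapes* of a type is its interpretation in sets when $\mathbf{real}$ is a single point. Call $\tau$ *narrow* if the domain of every function type occurring in $\tau$ has countably many shapes. Call $\tau$ *admissible* if the domain of every function type occurring in $\tau$ is narrow. Narrow types are admissible.

List-free types have finitely many shapes, so they are all narrow. To describe the types with lists, give $\mathbf{real}$ order $0$, give $\sigma\to\tau$ order $\max(\mathrm{ord}\,\sigma+1,\mathrm{ord}\,\tau)$, and take maxima at the other constructors. All types of order at most one are narrow, and all types of order at most two are admissible.

**Theorem 6.2 (AD as smooth extension, with variants and lists).** *The diffeology in Theorem 5.1 can be chosen so that the following also hold.*

1. *The bijections $J[\![\tau]\!]\cong[\![\tau]\!]_A$ extend to all admissible types, compatibly with constructors and application.*
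2. *If $\sigma$ is narrow and $\tau$ is admissible, then every smooth $f:[\![\sigma]\!]\to[\![\tau]\!]$ has exactly one smooth extension, namely $Jf$.*
3. *If $\Gamma\vdash t:\tau$, with $\Gamma$ consisting of narrow types and $\tau$ admissible, then $[\![t]\!]_A=J[\![t]\!]$. The subterms of $t$ may have arbitrary types.*

*Proof.* The category $\mathcal J$ satisfies the hypotheses of Theorem 6.1. Use that theorem to define $\Psi$, which now preserves countable products too. The proof of Theorem 5.1 is unchanged, and its uniqueness argument applies to all maps in $\mathcal V$.

We use two facts about $\mathbf{Diff}$. First, arbitrary products distribute over disjoint unions, because domains are locally connected. Second, $X\Rightarrow(-)$ preserves disjoint unions if $X$ is nonempty and any two of its points lie on a plot $\mathbb R\to X$. Each $V\in\mathcal V$ has this property because it is a vector space with smooth operations. Each $\Psi V$ has it because it has a surjective plot from $\mathbb R$.

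By induction on an admissible $\tau$, we construct decompositions
$$[\![\tau]\!]\cong\coprod_{s\in\mathrm{Sh}(\tau)}\ \prod_{i\in I_s}V_{s,i},\qquad [\![\tau]\!]_A\cong\coprod_{s\in\mathrm{Sh}(\tau)}\ \prod_{i\in I_s}\Psi V_{s,i}, \tag{5}$$
where $V_{s,i}\in\mathcal V$, and where each $I_s$ is a singleton if $\tau$ is narrow. The base case is immediate. Products, variants and lists follow from distributivity.

For $\sigma\to\tau$, the type $\sigma$ is narrow, so $[\![\sigma]\!]\cong\coprod_sW_s$ with $W_s\in\mathcal V$. The two facts give
$$[\![\sigma\to\tau]\!]\cong\coprod_{\theta:\mathrm{Sh}(\sigma)\to\mathrm{Sh}(\tau)}\ \prod_{s\in\mathrm{Sh}(\sigma)}\ \prod_{i\in I_{\theta(s)}}\big(W_s\Rightarrow V_{\theta(s),i}\big).$$
The same calculation applies to $[\![\sigma\to\tau]\!]_A$, and $\Psi$ preserves the exponentials. If $\sigma\to\tau$ is narrow, the displayed products are countable. They then lie in $\mathcal V$ and are preserved by $\Psi$. This completes the induction.

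The functor $J$ preserves disjoint unions, since $\mathbb R^k$ is connected and smooth functions can be chosen independently on each summand. It preserves the products in (5) by (J2). This gives the bijections of part 1, which respect constructors and application by construction.

For part 2, a smooth map out of $W_s$ or $\Psi W_s$ lands in a single summand of (5). Each coordinate of $f$ on $W_s$ is therefore a map in $\mathcal V$. Existence and uniqueness of the extension follow coordinate by coordinate.

For part 3, it is now enough to show that $[\![t]\!]_A$ extends $[\![t]\!]$. To pass through subterms of arbitrary type, take the ordinary logical relation between the points of $[\![\tau]\!]$ and $[\![\tau]\!]_A$ generated by the graph of $\eta:\mathbb R\to A$. The primitives preserve it, so the fundamental lemma applies to every term.

At admissible types this relation is the graph of $\eta$, by induction. At a function type, $f$ is related to $f'$ exactly when $f'$ extends $f$. By part 2, this means that $f'=Jf$, which is the element corresponding to $\eta(f)$. The other cases are componentwise. Hence $[\![t]\!]_A\circ\eta=\eta\circ[\![t]\!]$, as required. ∎

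## 7. Discussion and future work

### 7.1. Summary

At simple types, and up to the size of the continuum, one diffeology on the base set can describe any extensional model. Definability can be expressed in this way, and so can the invariant behind forward-mode AD. In the resulting semantics for AD, each smooth functional of simple type has one derivative, and these derivatives compose. Proposition 2.1 shows that the standard diffeology admits no functorial choice that extends the macro.

### 7.2. Continuous plots

Our curves $p_X$ take every value on every interval. Remark 5.3 shows that some non-smooth plots are necessary, but it does not rule out continuous ones. We do not know whether Theorem 5.1 holds for a diffeology on $A$ whose plots are all continuous.

### 7.3. The remaining types

Theorem 6.2 does not identify the elements of types such as
$$\big((\mathbf{list}(\mathbf{real})\to\mathbf{list}(\mathbf{real}))\to\mathbf{real}\big)\to\mathbf{real}.$$
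These are functions on uncountable products, which Theorem 6.1 does not cover. Programs may use such types internally. Whether one diffeology on $A$ makes every type of the extended language denote its jets remains open.

## References

- **[dG59]** J. de Groot. Groups represented by homeomorphism groups I. *Math. Ann.* 138:80–102, 1959.
- **[HSV20]** M. Huot, S. Staton and M. Vákár. Correctness of automatic differentiation via diffeologies and categorical gluing. *FoSSaCS*, 2020.
- **[HSV22]** M. Huot, S. Staton and M. Vákár. Higher order automatic differentiation of higher order functions. *Log. Methods Comput. Sci.* 18(1), 2022. arXiv:2101.06757.
- **[IZ13]** P. Iglesias-Zemmour. *Diffeology*. AMS, 2013.
- **[JT93]** A. Jung and J. Tiuryn. A new characterization of lambda definability. *TLCA*, 1993.
- **[Kec95]** A. S. Kechris. *Classical Descriptive Set Theory*. Springer, 1995.
- **[KKS22]** O. Kammar, S. Katsumata and P. Saville. Fully abstract models for effectful λ-calculi via category-theoretic logical relations. *POPL*, 2022.
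- **[KM97]** A. Kriegl and P. W. Michor. *The Convenient Setting of Global Analysis*. AMS, 1997.
- **[Koc86]** A. Kock. Convenient vector spaces embed into the Cahiers topos. *Cahiers Topologie Géom. Différentielle Catég.* 27, 1986.
- **[LV22]** F. Lucatelli Nunes and M. Vákár. Automatic differentiation for ML-family languages: correctness via logical relations. arXiv:2210.07724.
- **[Man12]** O. Manzyuk. A simply typed λ-calculus of forward automatic differentiation. *MFPS*, 2012.
- **[Mit96]** J. C. Mitchell. *Foundations for Programming Languages*. MIT Press, 1996.
- **[MMS22]** C. Matache, S. Moss and S. Staton. Concrete categories and higher-order recursion. *LICS*, 2022.
- **[MPRRS19]** O. Manzyuk, B. A. Pearlmutter, A. A. Radul, D. R. Rush and J. M. Siskind. Perturbation confusion in forward automatic differentiation of higher-order functions. *J. Funct. Programming* 29, 2019.
- **[OR95]** P. W. O'Hearn and J. G. Riecke. Kripke logical relations and PCF. *Inform. and Comput.* 120, 1995.
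- **[SMC21]** B. Sherman, J. Michel and M. Carbin. $\lambda_S$: computable semantics for differentiable programming with higher-order functions and datatypes. *POPL*, 2021.
- **[ST97]** J. Sichler and V. Trnková. Clones in topology and algebra. *Acta Math. Univ. Comenianae* 66(2):243–260, 1997.
- **[TS08]** V. Trnková and J. Sichler. Limit preserving full embeddings. *Theory Appl. Categ.* 21(2):21–36, 2008.
- **[VS21]** M. Vákár and T. Smeding. CHAD: combinatory homomorphic automatic differentiation. arXiv:2103.15776.
- **[Wal25]** A. Walch. Compositional Taylor expansion in cartesian differential categories. arXiv:2502.09066.
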